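# Quiet choirs and the quantum capacity of high-dimensional depolarizing noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric codes turn depolarizing noise into a thermal attenuator. In dimension $d$ the bath of this attenuator is cold, and the quantum capacity stays positive until the transmissivity $\eta$ is within order $1/d$ of the no-cloning point. We ask how fast the capacity grows from there. Let $t=2\eta-1$. For every $d\ge2$ and $t\ge1/d$, we determine the capacity to within $15t$ nats. It is asymptotic to $t\ln(dt)$ whenever $dt\to\infty$. If also $t\le1/\ln(dt)$, it equals $t[\ln(dt)-\ln\ln\ln(dt)+O(1)]$. Our codes commit rare errors on purpose and record them coherently in nearly unexcited symmetric registers, which travel through the same channel. The converse holds for arbitrary inputs on any number of uses. When $dt\to\infty$ with $dt=O(\ln d)$, the optimized one-use coherent information is a vanishing fraction of the capacity.

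---

The quantum capacity $Q$ of a channel is a limit of coherent informations over arbitrarily many uses [1]. The limit is now known to be unnecessary at low noise [2,3]. At high noise, degenerate codes outperform every one-use input [4], and the known upper and lower bounds are far apart.

The standard test case is the depolarizing channel on $\mathbb C^d$,

$$\mathcal D(\rho)=\eta\rho+b\,\mathrm{tr}(\rho)\,\mathbb I,\qquad b=\frac{1-\eta}{d}.$$

Put $t=2\eta-1$. Cloning arguments give $Q(\mathcal D)=0$ for $t\le1/(d+1)$ [5].

Ahmed *et al.* [6] found that a *choir* of depolarized qubits, meaning many uses restricted to the symmetric subspace, behaves like a thermal attenuator with $1/(2\eta)$ bath photons. Their sequel [7] also treats two levels of a qudit. Composing the Gaussian channels obtained there gives transmissivity $\eta$ and $1/(d\eta)$ bath photons. A one-mode Gaussian channel has positive capacity unless it is antidegradable [7,8], so these works give $Q(\mathcal D)>0$ as soon as $dt\ge2$. The Gaussian limit thus singles out $dt$ as the natural distance from the threshold.

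It does not tell us the size of the capacity as a function of $dt$. Hashing [9] on the whole input space needs $t$ of order $1/\ln d$, and hashing on a subspace needs $t$ of order $(\ln d)/d$. Is the capacity between $t\sim1/d$ and $t\sim(\ln d)/d$ negligible, or can degenerate codes carry a substantial rate there? The known upper bounds do not decide this. The erasure channel gives $Q\le t\ln d$ [10]. The flagged-extension bound of Fanizza, Kianvash and Giovannetti [11, Eq. (11)] expands to $t\ln(d\sqrt t)+O(t)$ for $1/d\le t\le1/2$. At fixed $\eta$, the gap between capacity and hashing is $o(\ln d)$ [12], but this says little where the capacity itself tends to zero.

Here we answer the question up to an additive $O(t)$. For all $d\ge2$ and $1/d\le t\le1$, we prove

$$-5\ \le\ \frac{Q(\mathcal D)}{t}-\ln\frac{dt}{\ln u}\ \le\ 10,\qquad u=\max\Big\{16,\ \min\Big\{\frac1t,\ \ln(dt)\Big\}\Big\}.\tag{1}$$

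For example, at $t=d^{-a}$ with $0<a<1$ the capacity is $(1-a+o(1))\,t\ln d$, while the flagged bound has coefficient $1-a/2$. At $t=(\ln d)/d$ the capacity is $(1+o(1))\,t\ln\ln d$, while every one-use input gives $O(t)$.

Our codes use choirs in a new role. The data sit on ordinary sites, and the choirs accompany them so that channel errors become degenerate. The Gaussian limit motivates the question but is not needed in the proofs.

*Preliminaries —* Logarithms are natural, rates are in nats, $h$ is the binary entropy, and $x=dt$. For a pure state $\psi_{RA^n}$, the coherent information of $\mathcal D^{\otimes n}:A^n\to B^n$ is $I_c(\psi)=S(B^n)-S(RB^n)$. We have $Q=\sup_{n,\psi}I_c(\psi)/n$ [1], and we write $Q^{(1)}$ for the maximum at $n=1$.

The channel keeps each site with probability $\eta$ and otherwise replaces it by $\mathbb I/d$. If the receiver Bob were told the random set $\Omega$ of kept sites, he would have an erasure channel, with coherent information

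$$I_{\rm er}(\psi)=\mathbb E_\Omega\big[S(\Omega)_\psi-S(R\Omega)_\psi\big].$$

For positive operators we write $D(\rho\|\omega)=\mathrm{tr}\,\rho(\ln\rho-\ln\omega)$. Let $\rho_{AX}$ be a state of one input $A$ and any finite system $X$, and let $\sigma_{AX}=\mathbb I_A\otimes\rho_X$. For $\lambda,\kappa>0$ define

$$e_X(\lambda)=1-\mathrm{tr}(\rho_{AX}-\lambda\sigma_{AX})_+,\qquad \ell_X(\kappa)=-D(\rho_{AX}\|\rho_{AX}+\kappa\sigma_{AX}).$$

The first is the least weighted error in testing, with the help of $X$, whether $A$ has been replaced.

*Main results —* We first bound what Bob loses by not knowing $\Omega$. Complete proofs of all statements are in the Supplemental Material.

Suppose every site of $\psi_{RA^n}$ is supported on a fixed subspace $\mathbb C^k\subseteq\mathbb C^d$. A site is replaced and lands in that subspace with probability $\varepsilon=kb$. For a site $i$ and a set $\Omega$ of other sites, put

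$$\rho=\psi_{R\Omega i},\qquad \tau=\psi_{R\Omega}\otimes\frac{\mathbb I_k}{k},\qquad \omega=\frac{\eta\rho+\varepsilon\tau}{\eta+\varepsilon}.\tag{2}$$

In averages, $\Omega$ contains each site other than $i$ independently with probability $\eta$.

**Lemma 1.** For $0<\eta<1$ and every such $\psi$,

$$I_c(\psi)\ge I_{\rm er}(\psi)-\varepsilon\sum_{i=1}^n\big(1+\mathbb E_\Omega D(\tau\|\omega)\big).$$

*Proof sketch.* The loss is a conditional mutual information between $R$ and the replacement pattern. Expand it by the chain rule, and in each term reveal the pattern on all other sites. ∎

Since $\omega\ge\varepsilon\tau$, we always have $D(\tau\|\omega)\le\ln(1/\varepsilon)$. One maximally entangled pair of rank $k$ therefore gives the subspace hashing estimate

$$Q\ge t\ln k-\varepsilon\big(1+\ln(1/\varepsilon)\big).\tag{3}$$

The term $\varepsilon\ln(1/\varepsilon)$ is a log-singularity in the sense of Siddhu [13]. It appears because an error takes $\rho$ out of its own support. To remove it, the sender can put a little of every error into the state in advance.

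This resembles noisy preprocessing in key distribution [14]. Here the record of the added noise must stay coherent, and it is sent through the channel too. Purifying registers are sent through a noisy channel in [15] and [2] as well. Our difficulty is that the record must be short and must itself be protected in the same way. It must also have some amplitude to reach only the environment, for nearly every $\Omega$. Choirs provide this last property.

A choir of size $M$ is either silent, in the state $|0\rangle^{\otimes M}$, or sings one *note*

$$|W_c\rangle=M^{-1/2}\big(|c0\cdots0\rangle+|0c\cdots0\rangle+\dots+|0\cdots0c\rangle\big),\qquad 1\le c\le k-1.$$

Fix integers $k\ge2$ and $g\ge10^{12}$. Starting from $n_0=1$ and $N_1=g$, set

$$r_j=\lceil2\sqrt{N_j}\rceil,\qquad M_j=\lceil4\ln N_j\rceil,\qquad n_j=N_j+2r_jM_j,\qquad N_{j+1}=n_j^4 .$$

A level-0 block is one data site, maximally entangled with its own $k$-dimensional reference. A level-$j$ block has $n_j$ sites and is built in three steps.

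1. Take $N_j/n_{j-1}$ blocks of level $j-1$, which have $N_j$ sites in all. Adjoin two banks, each of $r_j$ choirs of size $M_j$. We say that the new sites have level $j$, and that data sites have level 0.
2. A *chord* is a state in which exactly one choir in each bank sings. There are $r_j^2(k-1)^2\ge k^2N_j$ chords, and they are orthonormal. Assign a different chord $|a\rangle$ to each label $a$, where a label consists of one of the $N_j$ old sites and one of the $k^2$ Weyl operators $P_a$ on that site.
3. Apply the isometry

$$V_j=\sqrt{1-\tfrac1{N_j}}\ \mathbb I\otimes|\text{silent}\rangle+\frac1{kN_j}\sum_aP_a\otimes|a\rangle .\tag{4}$$

The code state $\psi$ is one block of level $L$, and $R$ consists of all its references. Each level hides errors on all lower levels.

**Lemma 2.** Let $\frac12\le\eta\le\frac34$, let $j\le L$, and let site $i$ have level less than $j$. For the states (2) and every $\gamma\ge N_j^3$,

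$$\mathbb E_\Omega\,\mathrm{tr}(\tau-\gamma\omega)_+\le14\,N_j^{-1/2}.$$

*Proof sketch.* With high probability, the environment holds a site of every choir added at level $j$ to the block containing $i$. Projecting those sites onto chord $a$ leaves Bob with the error $P_a$ and no record of it. So $\rho$ dominates a small multiple of an operator close to $\tau$. ∎

**Theorem 3.** For $0<t\le\frac12$ and all integers $2\le k\le d$ and $g\ge10^{12}$,

$$Q(\mathcal D)\ \ge\ t\,(1-3g^{-1/4})\ln k-\frac{3k}{2d}\,(1+\ln g).$$

*Proof sketch.* The choirs occupy few sites and barely disturb the data, which gives the first term. Integrating Lemma 2 over $\gamma$ bounds the penalty in Lemma 1. The remaining multiple of $\ln(1/\varepsilon)$ vanishes as $L\to\infty$. ∎

Informally, faking an error with probability $p$ per site costs about $tp\ln k$ and leaves a penalty of about $(k/d)\ln(1/p)$. Balancing these suggests $p\approx1/\ln k$ and $k\approx dt/\ln\ln(dt)$, which is the source of the triple logarithm. To prove that no code does better, we need a duality with an error independent of all dimensions.

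**Lemma 4.** For every pure state on $AXY$ and every $\kappa>0$,

$$\big|\,S(A|X)-\ell_X(1/\kappa)+\ell_Y(\kappa)-\ln\kappa\,\big|\le3 .$$

*Proof sketch.* A determinant estimate compares $\ell_X$ with its value on the Nussbaum–Szkoła distributions [16]. For those distributions the relation is exact, for the same reason as the duality of Petz conditional entropies [17]. ∎

**Theorem 5.** For $d\ge2$, $1/d\le t\le1$ and $u$ as in (1),

$$Q(\mathcal D)\le t\,\big(\ln(dt)-\ln\ln u+10\big).$$

*Proof sketch.* We reduce to one channel use with arbitrary side systems, by the telescoping behind the symmetric-side-channel bound [18,19]. Frenkel's formula [20,21] writes the remaining entropies as integrals of the concave functions $e_X$. Lemma 4 cuts off the gain at large $\lambda$. Concavity then forces any further gain to be paid for at small $\lambda$. ∎

*The capacity down to the no-cloning scale —* Optimizing (3) and Theorem 3 matches the converse.

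**Theorem 6.** The bounds (1) hold for every $d\ge2$ and $1/d\le t\le1$. In particular, $Q(\mathcal D)/(t\ln(dt))\to1$ uniformly as $dt\to\infty$. If $dt\ge e^{16}$ and $t\le1/\ln(dt)$, then

$$-5\le \frac{Q(\mathcal D)}t-\ln(dt)+\ln\ln\ln(dt)\le10 .$$

The same method limits what a single use can do.

**Theorem 7.** For $1/d\le t<1/16$,

$$Q^{(1)}(\mathcal D)\le t\left[1+\ln\left(2+\frac{12\,dt}{\ln(1/(16t))}\right)\right].$$

If $dt\to\infty$ with $dt=O(\ln d)$, then $Q^{(1)}=O(t)$, and so $Q^{(1)}/Q\to0$. In this regime asymptotically all of the capacity comes from superadditivity. For $t=d^{-a}$ with fixed $0<a<1$, the leading terms agree, but $Q-Q^{(1)}\ge(1-o(1))\,t\ln\ln d$.

We have not optimized the constants or the very large block lengths. The results do not locate the exact threshold and give nothing new for qubits. Whether $dQ$ converges as $d\to\infty$ at fixed $dt$ remains open.

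---

# Supplemental Material

## I. Background and notation

### A. Integral formulas

We use strong subadditivity and its standard consequences, operator monotonicity of the logarithm, and Frenkel's formula [20] in the form given in [21]. For states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\omega$, the formula reads

$$D(\rho\|\omega)=\int_1^\infty\left[\frac{\mathrm{tr}(\rho-\gamma\omega)_+}{\gamma}+\frac{\mathrm{tr}(\omega-\gamma\rho)_+}{\gamma^2}\right]\mathrm d\gamma.\tag{S1}$$

Substitute $1/\gamma$ for $\gamma$ in the second term and use $\mathrm{tr}(-Z)_+=\mathrm{tr}Z_+-\mathrm{tr}Z$. This gives

$$D(\rho\|\omega)=\mathrm{tr}\rho+\int_0^\infty\big[\mathrm{tr}(\rho-\gamma\omega)_+-\mathbf 1_{\gamma<1}\,\mathrm{tr}\rho\big]\frac{\mathrm d\gamma}\gamma.\tag{S2}$$

Both sides are homogeneous of degree one in $(\rho,\omega)$, and both change by $-\mathrm{tr}\rho\,\ln c$ under $\omega\to c\omega$. Hence (S2) also holds for unnormalized positive operators.

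### B. Testing for a replacement

With $\rho=\rho_{AX}$ and $\sigma=\mathbb I_A\otimes\rho_X$,

$$e_X(\lambda)=\min_{0\le\Pi\le\mathbb I}\big[\mathrm{tr}\,\rho(\mathbb I-\Pi)+\lambda\,\mathrm{tr}\,\sigma\Pi\big].$$

So $e_X$ is concave and nondecreasing, with $0\le e_X(\lambda)\le\min\{1,\lambda d\}$. It equals 1 for $\lambda\ge d$, because $\rho\le d\sigma$. A test may ignore a system, so $e_{XY}\le e_X$.

Apply $\mathcal D:A\to B$, let the bit $F$ record whether $A$ was replaced, and put $H_X=S(F|BX)$. Evaluating $S(FBX)$ gives

$$S(BX)=h(\eta)+\eta S(AX)+(1-\eta)\big(S(X)+\ln d\big)-H_X.\tag{S3}$$

**Lemma (I.1).** Let $\theta_\kappa(\lambda)=\kappa^2/(\lambda+\kappa)^2$ and $w(\lambda)=\eta b/(\eta\lambda+b)$. Then

$$S(A|X)=-1+\int_0^\infty\big(e_X-\mathbf 1_{\lambda>1}\big)\frac{\mathrm d\lambda}\lambda,\qquad \ell_X(\kappa)=\int_0^\infty\theta_\kappa\,e_X\frac{\mathrm d\lambda}\lambda,\qquad H_X=\int_0^\infty w\,e_X\frac{\mathrm d\lambda}\lambda .$$

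*Proof.* The first identity is (S2) applied to $S(A|X)=-D(\rho\|\sigma)$.

For the others, take $\omega=\rho+\kappa\sigma$ in (S2). Only $\gamma<1$ contributes. With $\lambda=\kappa\gamma/(1-\gamma)$ we have $\mathrm{tr}(\rho-\gamma\omega)_+=(1-\gamma)(1-e_X(\lambda))$. Therefore

$$-D(\rho\|\omega)=\int_0^1(1-\gamma)\,e_X(\lambda)\frac{\mathrm d\gamma}\gamma=\int_0^\infty\theta_\kappa\,e_X\frac{\mathrm d\lambda}\lambda .$$

With $\lambda=\kappa(1-\gamma)/\gamma$ we have $\mathrm{tr}(\kappa\sigma-\gamma\omega)_+=(1-\gamma)\kappa\,\mathrm{tr}\sigma-\gamma e_X(\lambda)$. Therefore

$$-D(\kappa\sigma\|\omega)=\int_0^1e_X(\lambda)\,\mathrm d\gamma=\int_0^\infty\frac{\kappa\lambda}{(\lambda+\kappa)^2}\,e_X\frac{\mathrm d\lambda}\lambda .$$

At $\kappa=b/\eta$ we have $H_X=-\eta D(\rho\|\omega)-\eta D(\kappa\sigma\|\omega)$. The combined weight is $\eta\kappa/(\lambda+\kappa)=w(\lambda)$. ∎

## II. Codes accompanied by choirs

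### A. Proof of Lemma 1

Let $F=F_1\cdots F_n$ be the replacement pattern, and write $B=B^n$. Then

$$I_c=-S(R|BF)-I(F;R|B)=I_{\rm er}-\sum_iI(F_i;R|BF_{<i}).$$

Let the bit $Z_i$ record whether $B_i$ lies in $\mathbb C^k$. The state of $RBF$ commutes with the corresponding projector, so $Z_i$ can be read from $B_i$ without disturbance. By the chain rule and strong subadditivity,

$$I(F_i;R|BF_{<i})=I(F_i;R|BF_{<i}Z_i)\le I(F_i;RBF_{\ne i}|Z_i).$$

If $B_i$ lies outside $\mathbb C^k$, then $F_i$ is determined. It lies inside with probability $\eta+\varepsilon$, of which $\eta$ comes from keeping and $\varepsilon$ from replacing. The pair $(F_i,Z_i)$ is independent of $F_{\ne i}$. Given $F_{\ne i}$, the other replaced sites are in a fixed product state. Hence

$$I(F_i;RBF_{\ne i}|Z_i)=\mathbb E_\Omega\big[\eta D(\rho\|\omega)+\varepsilon D(\tau\|\omega)\big].$$

Finally, $\omega\ge\eta\rho/(\eta+\varepsilon)$ gives $\eta D(\rho\|\omega)\le\eta\ln(1+\varepsilon/\eta)\le\varepsilon$. ∎

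### B. Proof of Lemma 2

Since $N_j\ge10^{12}$, the parameters satisfy

$$r_j\le3\sqrt{N_j},\qquad 2r_jM_j\le30\sqrt{N_j}\ln N_j\le N_j^{3/4},\qquad 2M_j^2\le N_j,\qquad N_j^4\le N_{j+1}\le N_j^5.\tag{S4}$$

Write $N=N_j$ and $M=M_j$.

*Switching off higher levels.* Site $i$ lies in exactly one block of each level $j,\dots,L$. For $j-1\le s\le L$, let $|\psi_s\rangle$ be obtained from the construction by using $\mathbb I\otimes|\text{silent}\rangle$ instead of (4) in those of these blocks whose level exceeds $s$. All other blocks are unchanged, and $\psi_L=\psi$.

By (4), $\|\psi_s-\psi_{s-1}\|^2=2-2\sqrt{1-1/N_s}\le2/N_s$. Summing the norms and using (S4),

$$\|\psi-\psi_{j-1}\|\le2N^{-1/2},\qquad\|\psi-\psi_j\|\le2N^{-2}.\tag{S5}$$

*Reading a chord in the environment.* Consider the $2r_j$ choirs added at level $j$ to the block containing $i$. None of them contains $i$. The probability that one of them lies entirely in $\Omega$ is at most

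$$2r_j\eta^M\le6\sqrt N\,(3/4)^{4\ln N}\le6N^{-1/2}.$$

In that event we use $\mathrm{tr}(\tau-\gamma\omega)_+\le1$.

Otherwise, choose in each of these choirs one site outside $\Omega$. For a label $a$, let $|\hat a\rangle$ be the following basis vector of the chosen sites. It shows the two notes of the chord in the two singing choirs, and $0$ in all the others. Put $O_a=|0\cdots0\rangle\langle\hat a|$.

The vectors $|\hat a\rangle$ are orthonormal, so $\sum_aO_a^\dagger O_a\le\mathbb I$. Also $O_a|\text{silent}\rangle=0$ and $O_a|a'\rangle=\delta_{aa'}M^{-1}|\text{silent}\rangle$. Thus (4) gives

$$O_a|\psi_j\rangle=\frac1{kNM}\,P_a|\psi_{j-1}\rangle.\tag{S6}$$

*Dominating the error.* Introduce a register $C$ with an orthonormal basis indexed by the $k^2$ labels at site $i$. Summing over those labels, define

$$|\zeta\rangle=\frac1k\sum_aP_a|\psi\rangle\otimes|a\rangle_C,\qquad|\xi\rangle=NM\sum_aO_a|\psi\rangle\otimes|a\rangle_C .$$

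The unit vector $\zeta$ has marginal $\tau$ on $R\Omega i$, by the Weyl twirl. The $O_a$ act outside $R\Omega i$, so the marginal $\tau'$ of $\xi$ satisfies $\tau'\le N^2M^2\rho$. Since $\varepsilon\le1-\eta\le\eta$, we have $\omega\ge\rho/2$. By (S4), $\tau'\le\gamma\omega$ for every $\gamma\ge N^3$.

The linear maps $\psi\mapsto\zeta$ and $\psi\mapsto\xi$ have norms at most $1$ and $NM$. By (S6), the first sends $\psi_{j-1}$ to the same vector to which the second sends $\psi_j$. So (S5) and $M\le\sqrt N$ give

$$\|\zeta-\xi\|\le2N^{-1/2}+NM\cdot2N^{-2}\le4N^{-1/2}.$$

For every projector $\Pi$ on $R\Omega i$,

$$\mathrm{tr}\,\Pi(\tau-\gamma\omega)\le\|\Pi\zeta\|^2-\|\Pi\xi\|^2\le2\|\Pi\zeta\|\big(\|\Pi\zeta\|-\|\Pi\xi\|\big)\le8N^{-1/2}.$$

Adding the exceptional probability proves the lemma. ∎

### C. Proof of Theorem 3

Let $n=n_L$. By (S4), the fraction of sites of level $s\ge1$ is at most $N_s^{-1/4}$. The total fraction of choir sites is therefore at most $1.1\,g^{-1/4}$.

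*The erasure term.* Assign each site independently to $\Omega_0$, $\Omega_1$ or $\Omega_2$, with probabilities $1-\eta$, $t$ and $1-\eta$. We may take $\Omega=\Omega_0\cup\Omega_1$. Purity gives $S(R\Omega)=S(\Omega_2)$, and $\Omega_2$ has the same law as $\Omega_0$. By the chain rule,

$$I_{\rm er}=\mathbb E\,S(\Omega_1|\Omega_0)\ge t\sum_i\min_XS(A_i|X),$$

where $X$ ranges over sets of sites other than $i$.

For a choir site we use $S(A_i|X)\ge-\ln k$. Now let $i$ be a data site with reference $R_i$. Once its own choirs are traced out, $V_j$ is a mixture of single-site unitaries, and it fully depolarizes site $i$ with probability $N_j^{-2}$. So $\psi_{R_iA_i}$ is a mixture of the maximally entangled state and $\mathbb I/k^2$, the latter with weight $q\le\sum_jN_j^{-2}\le2g^{-2}$. Weak monotonicity and $h(q)\le2\sqrt q$ give

$$S(A_i|X)\ge-S(A_i|R_i)\ge(1-2q)\ln k-h(q)\ge(1-5/g)\ln k .$$

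Combining the two kinds of site,

$$I_{\rm er}/n\ge t\,(1-2.2g^{-1/4}-5/g)\ln k\ge t\,(1-3g^{-1/4})\ln k.\tag{S7}$$

*The penalty.* The second term of (S1) integrates to at most 1, and $\omega\ge\varepsilon\tau$. Hence

$$D(\tau\|\omega)\le1+\int_1^{1/\varepsilon}\mathrm{tr}(\tau-\gamma\omega)_+\frac{\mathrm d\gamma}\gamma .$$

Take a site of level $s<L$. For $\gamma<N_{s+1}^3$, bound the trace by 1. For larger $\gamma$, apply Lemma 2 with the largest $j\le L$ such that $N_j^3\le\gamma$. This gives

$$\mathbb E_\Omega D(\tau\|\omega)\le1+3\ln N_{s+1}+\sum_{j=s+1}^{L-1}42\,N_j^{-1/2}\ln N_{j+1}+14N_L^{-1/2}\ln\frac1\varepsilon .$$

For a site of level $L$, use $D(\tau\|\omega)\le\ln(1/\varepsilon)$. Average over the sites and use $\ln N_{j+1}\le5\ln N_j$:

$$\frac1n\sum_i\mathbb E_\Omega D(\tau\|\omega)\le1+3\ln g+\sum_{j\ge1}\big(15N_j^{-1/4}+210N_j^{-1/2}\big)\ln N_j+15N_L^{-1/4}\ln\frac1\varepsilon .$$

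The first term of the series is below $0.43$. Since $N_{j+1}\ge N_j^4$, the whole series is below $\frac12$. The last term is below $\frac12$ for large $L$. The penalty in Lemma 1 is then at most $3\varepsilon(1+\ln g)$ per site. Together with (S7) and $\varepsilon\le k/(2d)$, this proves the theorem. ∎

## III. Converse bounds

### A. Proof of Lemma 4

**Lemma (III.1).** Let $\rho=\sum_ip_i|v_i\rangle\langle v_i|$ be a spectral decomposition of a state, with all $p_i>0$, and let $\sigma\ge0$. Then

$$-2\ \le\ \mathrm{tr}\,\rho\ln(\rho+\sigma)-\sum_ip_i\langle v_i|\ln(p_i+\sigma)|v_i\rangle\ \le\ 1 .$$

*Proof.* By adding a multiple of $\mathbb I$ that tends to zero, we may assume $\sigma>0$.

For the upper bound, fix $s>0$. Let $\Pi_s$ project onto the eigenvectors with $p_i>s$, and let $Z=(\rho-s)_+$. Since $\rho\le s+Z$,

$$\ln(\rho+\sigma)\le\ln(s+\sigma)+G,\qquad G=\ln(s+\sigma+Z)-\ln(s+\sigma)\ge0 .$$

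Moreover,

$$\mathrm{tr}\,\Pi_sG\le\mathrm{tr}\,G=\ln\det\big(\mathbb I+Z^{1/2}(s+\sigma)^{-1}Z^{1/2}\big)\le\ln\det(\mathbb I+Z/s)=\sum_{p_i>s}\ln\frac{p_i}s .$$

Therefore

$$\mathrm{tr}\,\Pi_s\ln(\rho+\sigma)\le\sum_{p_i>s}\Big[\langle v_i|\ln(p_i+\sigma)|v_i\rangle+\ln\frac{p_i}s\Big].$$

Integrate over $s$, using $\int_0^\infty\Pi_s\,\mathrm ds=\rho$ and $\int_0^p\ln(p/s)\,\mathrm ds=p$. This proves the upper bound.

For the lower bound, fix an eigenpair $(p,v)$. We have $\rho\ge p|v\rangle\langle v|$, so

$$\langle v|\ln(p+\sigma)-\ln(\rho+\sigma)|v\rangle\le\int_0^\infty\langle v|\,(p|v\rangle\langle v|+\sigma+s)^{-1}-(p+\sigma+s)^{-1}\,|v\rangle\,\mathrm ds .$$

The first resolvent has expectation $f/(1+pf)$, where $f=\langle v|(\sigma+s)^{-1}|v\rangle$. So the integrand is at most $1/p$. It is also at most $f-\langle v|(p+\sigma+s)^{-1}|v\rangle\le p/s^2$. Splitting the integral at $s=p$ bounds it by 2. Averaging over the eigenpairs finishes the proof. ∎

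Now let $\phi_{AXY}$ be pure, and regard $\rho_X$ and $\rho_Y$ as commuting operators on $AXY$. Apply Lemma (III.1) to $\rho_{AX}$ and $\sigma_{AX}/\kappa$. By the Schmidt decomposition across $AX|Y$, the sum in that lemma equals

$$\Lambda=\langle\phi|\ln(\rho_Y+\rho_X/\kappa)|\phi\rangle .$$

For $\rho_{AY}$ and $\kappa\sigma_{AY}$, the sum equals $\langle\phi|\ln(\rho_X+\kappa\rho_Y)|\phi\rangle=\Lambda+\ln\kappa$. Since $S(AY)=S(X)$, both

$$\ell_X(1/\kappa)-S(AX)-\Lambda\qquad\text{and}\qquad\ell_Y(\kappa)-S(X)-\Lambda-\ln\kappa$$

lie in $[-2,1]$. Subtracting them proves Lemma 4. ∎

### B. Reduction to one use

Let $\psi_{RA^n}$ be any pure state, and dilate each use to an isometry $A_i\to B_iE_i$. Put $T_i=B_{<i}E_{>i}$ and $U_i=E_{<i}B_{>i}$. Both of the following sums telescope to $S(B^n)-S(E^n)$:

$$I_c=\sum_i\big[S(B_iT_i)-S(E_iT_i)\big]=\sum_i\big[S(B_iU_i)-S(E_iU_i)\big].$$

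Fix $i$ and drop the index. Before the $i$th isometry acts, the state of $RATU$ is pure. Afterwards, $S(ET)=S(BUR)$. Using (S3), $S(AUR)=S(T)$ and $S(UR)=S(AT)$, we obtain

$$S(BT)-S(ET)=t\,S(A|T)-H_T+H_{UR}.\tag{S8}$$

The same holds with $T$ and $U$ exchanged. Adding the two,

$$2Q\le\sup\Big\{t\big[S(A|T)+S(A|U)\big]-(H_T-H_{TR})-(H_U-H_{UR})\Big\},\tag{S9}$$

where the supremum is over finite-dimensional pure states of $RATU$.

Apply Lemma 4 to $(X,Y)=(T,UR)$ at both $\kappa$ and $1/\kappa$, and average. The terms $\pm\ln\kappa$ cancel, leaving

$$S(A|T)\le3+\tfrac12\big[\ell_T(\kappa)+\ell_T(1/\kappa)-\ell_{UR}(\kappa)-\ell_{UR}(1/\kappa)\big].$$

Add the corresponding bound for $(U,TR)$ and insert Lemma (I.1). For every $\kappa>0$, the expression in (S9) is at most $t(6+\Xi_T+\Xi_U)$, where

$$\Xi_T=\int_0^\infty\Big[\frac{\theta_\kappa+\theta_{1/\kappa}}2-\frac wt\Big]\Delta\,\frac{\mathrm d\lambda}\lambda,\qquad\Delta=e_T-e_{TR}\in[0,1],\tag{S10}$$

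and $\Xi_U$ is defined likewise.

### C. Proof of Theorem 5

If $t>1/16$, then $u=16$. Both differences of $H$ in (S9) are nonnegative, so $Q\le t\ln d\le t(\ln x+\ln16)$. This is enough. Assume from now on that $t\le1/16$.

We use the variable $y=x\lambda$. Since $b\ge1/(4d)$ and $\eta\ge\frac12$, we have $w/t\ge1/(4y+2t)$. This is at least 2 for $y\le1/16$, and there $1-w/t\le-w/(2t)$. Therefore

$$1-\frac wt\le0\quad\text{for }y\le\tfrac1{16},\qquad\quad 1-\frac wt\le-\frac1{12y}\quad\text{for }t\le y\le\tfrac1{16}.\tag{S11}$$

Let $\alpha=16\,e_T\big(1/(16x)\big)\in[0,16]$. Concavity and $e_T(0)=0$ give

$$e_T\ge\alpha y\quad\text{for }y\le\tfrac1{16},\qquad\quad e_T\le\min\{1,\alpha y\}\quad\text{for }y\ge\tfrac1{16}.\tag{S12}$$

We also use, for any $z>0$,

$$\int_0^z\min\{1,\alpha y\}\frac{\mathrm dy}y\le1+\ln(1+\alpha z).\tag{S13}$$

Choose

$$m=1+\tfrac1{12}\ln(u/16),\qquad\kappa=m/x,\qquad p=e_{TR}(\kappa).$$

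These choices satisfy

$$t\le\frac1u\qquad\text{and}\qquad\ln\frac1\kappa\ge\frac{u-16}{12}\ge0.\tag{S14}$$

For $u=16$, this follows from $t\le1/16$ and $x\ge1$. For $u>16$, we have $u\le1/t$ and $m\le u\le\ln x\le\sqrt x$, so $\ln(1/\kappa)\ge\frac12\ln x\ge u/2$.

Now $\theta_\kappa\le1$ and $\int_\kappa^\infty\theta_\kappa\,\mathrm d\lambda/\lambda\le\frac12$, and the same bounds hold with $1/\kappa$ in place of $\kappa$. So (S10) gives

$$\Xi_T\le\frac12+\frac12\int_\kappa^{1/\kappa}\Delta\frac{\mathrm d\lambda}\lambda+\int_0^\kappa\Big(1-\frac wt\Big)\Delta\frac{\mathrm d\lambda}\lambda .$$

On $[\kappa,1/\kappa]$ we have $\Delta\le1-p$, so the middle term is at most $(1-p)\ln(1/\kappa)$.

On $[0,\kappa]$ we have $e_T-p\le\Delta\le e_T$. By (S11)–(S14), the last term is at most

$$\int_{1/16}^m\min\{1,\alpha y\}\frac{\mathrm dy}y-\int_{1/u}^{1/16}\frac{\alpha y-p}{12y^2}\,\mathrm dy\ \le\ 1+\ln(1+\alpha m)-\alpha(m-1)+p\,\frac{u-16}{12}.$$

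Since $1+\alpha m\le(1+\alpha)e^{\alpha(m-1)}$ and $\alpha\le16$, this is at most $1+\ln17+p\ln(1/\kappa)$, by (S14).

The terms containing $p$ cancel. Using $m\ge\frac1{12}\ln u$, we find

$$\Xi_T\le\tfrac32+\ln17+\ln(x/m)\le\tfrac32+\ln204+\ln x-\ln\ln u .$$

The choice of $\kappa$ did not depend on the state, so the same bound holds for $\Xi_U$. Hence

$$Q\le t\big(\tfrac92+\ln204+\ln x-\ln\ln u\big),$$

and $\frac92+\ln204<10$. ∎

## IV. The capacity formula and the one-use bound

### A. Proof of Theorem 6

The upper bound in (1) is Theorem 5. The lower bound is trivial if $x\le e^5\ln u$, because $Q\ge0$. It also holds at $t=1$, where $Q=\ln d$. So assume $x>e^5\ln u$ and $t<1$.

*Case $u\ge1/t$.* Use (3) with $k=\lfloor x/\ln u\rfloor$, which lies between $x/(2\ln u)$ and $d$. Then $\varepsilon\le t/(2\ln u)$. The function $\varepsilon(1+\ln(1/\varepsilon))$ increases on $(0,1]$, so

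$$\varepsilon\Big(1+\ln\frac1\varepsilon\Big)\le\frac t{2\ln u}\big(1+\ln(2\ln u)+\ln u\big)\le t .$$

The last step uses $1+\ln(2\ln u)\le\ln u$ for $u\ge16$. Thus $Q\ge t(\ln x-\ln\ln u-1-\ln2)$.

*Case $u<1/t$.* Here $t<1/16$ and $\ln x\le u$. Use Theorem 3 with

$$g=\lceil u^{10}\rceil\ge16^{10}>10^{12},\qquad k=\Big\lfloor\frac x{17\ln u}\Big\rfloor .$$

Then $2\le k\le d$ and $k\ge x/(34\ln u)$. Since $1+\ln g\le11\ln u$, the second term in Theorem 3 is at most $t$. Also $3g^{-1/4}\ln k\le3u^{-3/2}\le3/64$. Hence

$$Q\ge t\big(\ln x-\ln\ln u-\ln34-1-\tfrac3{64}\big)\ge t\,(\ln x-\ln\ln u-5).$$

This proves (1). The asymptotic statement follows from $16\le u\le\max\{16,\ln x\}$. Under the last hypotheses of the theorem, $u=\ln x$. ∎

### B. Proof of Theorem 7

For $n=1$ the systems $T$ and $U$ are trivial. Equation (S8) and Lemma (I.1) give

$$\frac{I_c}t\le-1+\int_0^1e_T\frac{\mathrm d\lambda}\lambda-\int_0^\infty\frac wt\,\Delta\frac{\mathrm d\lambda}\lambda,\qquad\Delta=e_T-e_R .$$

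The state of $AR$ is now pure. Testing with its projector gives $e_R(\lambda)\le\lambda\,\mathrm{tr}\rho_R^2\le y/x$.

On $y\le1/16$ we therefore have $e_T\le\Delta+y/x$, and also $\Delta\ge(\alpha-1/x)_+\,y$ by (S12). On $1/16\le y\le x$ we use (S12) and (S13). With (S11), these give

$$\frac{I_c}t\le\frac1{16x}+\ln(1+\alpha x)-\frac1{12}\Big(\alpha-\frac1x\Big)_+\ln\frac1{16t}.$$

Put $z=(\alpha x-1)_+$ and $Y=12x/\ln(1/(16t))$. The right side is at most $1+\ln(2+z)-z/Y$. Finally,

$$\ln\frac{2+z}{2+Y}\le\frac{z-Y}{2+Y}\le\frac zY,$$

so $I_c/t\le1+\ln(2+Y)$ for every one-use input. ∎
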